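# A Direct Proof of the Convergence Rate for Nonparametric Neighborhood Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong and Wang (2022) select neighborhoods in a graphical model by estimating conditional densities with a penalized pseudo log-likelihood. Their main theorem gives the convergence rate of the estimate, and its proof passes through an auxiliary estimate and three lemmas. We give a direct proof. Differentiating the criterion along the estimation error yields one identity, and the Cauchy–Schwarz inequality turns that identity into the rate. The only probabilistic tools are the variance of a sample mean and Markov's inequality. The proof covers the full range of smoothness and tuning parameters under a weaker assumption on the estimate. It also extends to penalty weights chosen from the data.

**Keywords:** conditional density estimation, convergence rate, pseudo log-likelihood, score equation, smoothing spline ANOVA

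## 1. Introduction

The neighbors of a node in an undirected graphical model are the variables on which its conditional density depends. Dong and Wang (2022) estimate this density in a smoothing spline ANOVA (SS ANOVA) model, using the pseudo log-likelihood of Jeon and Lin (2006). Their main result, Theorem 1, bounds the squared error by $O_p(n^{-1}\lambda^{-1/r}+\lambda^l)$. Their other rates are derived from it.

The proof belongs to the linearization tradition of Silverman (1982), Cox and O'Sullivan (1990), and Gu and Qiu (1993), which Gu et al. (2013) and Gu (2013) carried over to the pseudo log-likelihood. One constructs a quadratic surrogate of the criterion, solves for its minimizer, bounds the error of that minimizer, and then compares it with the actual estimate. Related theories by Marteau-Ferey et al. (2019), Huang and Su (2021), and Kalogridis (2026) work under different assumptions. They too use an intermediate function, the minimizer of the penalized population criterion.

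This paper shows that no intermediate function is needed, which simplifies the argument in three ways. First, the surrogate, its minimizer, and the error calculation for that minimizer disappear. Second, there is no linearization remainder to estimate, because the nonlinear term has a favorable sign. Third, a lower bound involving only the estimate replaces two-sided bounds on a convex set of functions.

The ingredients are classical. Testing an optimality condition against the error is the usual energy argument; for its relatives in penalized regression, see van de Geer (2000) and Eggermont and LaRiccia (2009). The double-series bound (6) below is the device used by Gu (2013) and in Lemma 2 of Dong and Wang (2022), and we prove it in place. Our contribution is the direct route from these ingredients to the theorem.

Section 2 describes the estimate, Section 3 states the results, and Section 4 concludes. Appendix A contains the proof of the main theorem. Appendix B treats consequences and variants, none of which is used in that proof.

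## 2. Conditional Density Estimation with a Penalized Pseudo Log-likelihood

This section recalls the setting of Dong and Wang (2022). We write $\lambda$ for their $\lambda_1$ and, as they do, set the prespecified edge weights to one.

### 2.1 Notation and Model Space

Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ with $p$ components, and fix a node $\alpha$. The model space is a reproducing kernel Hilbert space (RKHS) $\mathcal M=\{1\}\oplus\mathcal G$ with norm $\|\cdot\|$. Its elements have the SS ANOVA decomposition

$$
g=\varsigma+g^{(1)}+g^{(2)},\qquad g^{(1)}=\sum_{j=1}^p\eta_j(x_j),\qquad g^{(2)}=\sum_{k\ne\alpha}\eta_{\alpha k}(x_\alpha,x_k). \tag{1}
$$

The true conditional density of node $\alpha$ is $e^{g_0}\rho$, where $g_0\in\mathcal M$ and $\rho$ is a known conditional density. Write $\mathbb E_n$ for the sample average, and put

$$
\omega=e^{-g_0},\qquad \bar g(x)=\int g(x)\rho(x)\,dx_\alpha,\qquad V^*(g,h)=E\,\overline{gh}(X).
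$$

Since $\omega$ times the conditional density equals $\rho$,

$$
\bar g(X)=E\{\omega(X)g(X)\mid X_{\setminus\{\alpha\}}\},\qquad V^*(g,h)=E(\omega gh). \tag{2}
$$

We use the same symbol for a bilinear form and its quadratic form, so that $V^*(g)=V^*(g,g)$.

### 2.2 The Estimate

Let $P_j$ be the projection that removes the finite-dimensional unpenalized part of the $j$th main effect. For positive weights $\theta_j$ and $\theta_{\alpha k}$, define

$$
J_1(g)=\sum_j\theta_j^{-1}\|P_j\eta_j\|^2,\qquad
J_2(g)=\sum_{k\ne\alpha}\|\eta_{\alpha k}\|,\qquad
J^*(g)=J_1(g)+\sum_{k\ne\alpha}\theta_{\alpha k}^{-1}\|\eta_{\alpha k}\|^2 .
$$

The estimate $\hat g$ is a minimizer over $\mathcal M$ of

$$
\mathbb E_n(e^{-g}+\bar g)+\frac\lambda2J^*(g). \tag{3}
$$

**Remark 1** Criterion (3), with fixed weights, is the one analyzed in the proof of Dong and Wang (2022); see their equations (48) and (50). They introduce the estimate through their criterion (9), which differs in two respects.

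First, its penalty is $\lambda J_1/2+\tau J_2$. As in Lin and Zhang (2006), we have $\tau t\le \lambda t^2/(2\theta)+\tau^2\theta/(2\lambda)$, with equality at $\theta=\lambda t/\tau$. Hence this $L_1$ estimate minimizes (3) with the fitted weights $\theta_{\alpha k}=\lambda\|\hat\eta_{\alpha k}\|/\tau$, where a zero weight deletes the component from the model space.

Second, the constant is profiled out. Minimizing (3) over the constant gives $\hat g=\hat\varsigma+\hat g^\circ$, where $\hat g^\circ\in\mathcal G$ minimizes the profiled criterion and $e^{\hat\varsigma}=\mathbb E_ne^{-\hat g^\circ}$.

The original proof accounts for neither the randomness of the weights nor the profiling. Propositions 2 and 3 address these two points.

## 3. Theoretical Analysis

We list the conditions first, then the main theorem, and then its consequences and variants.

**Condition 1** *$V^*$ is completely continuous with respect to $J^*$.*

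As in the original statement, this condition supplies the eigensystem in which the other conditions are expressed (Weinberger, 1974, Theorem 3.1). There are functions $\zeta_v$, orthonormal for $V^*$, and numbers $0\le\gamma_v\uparrow\infty$ such that every $h\in\mathcal M$ has an expansion

$$
h=\sum_vh_v\zeta_v,\qquad V^*(h)=\sum_vh_v^2,\qquad J^*(h)=\sum_v\gamma_vh_v^2 .
$$

The coefficients of $g_0$ are denoted by $a_{v,0}$.

**Condition 2** *There are $\varphi>0$ and $r>1$ such that $\gamma_v>\varphi v^r$ for all large $v$.*

**Condition 3** *$\omega\le c_1<\infty$.*

**Condition 4** *There are constants $0<c_2\le1\le c_3<\infty$ such that, with probability tending to one, $c_2\le e^{g_0-\hat g}\le c_3$ at all sample points.*

**Condition 5** *$E(\omega^2\zeta_u^2\zeta_v^2)\le c_4<\infty$ for all $u$ and $v$.*

Conditions 1, 2, 3, and 5 are those of Dong and Wang (2022). Their Condition 4 is stronger than ours: it requires the bounds uniformly on a convex set containing $g_0$, $\hat g$, and the auxiliary estimate.

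**Theorem 1** *Let $l\in[1,2]$ and suppose that $R^2=\sum_v\gamma_v^la_{v,0}^2$ is finite. If Conditions 1–5 hold, $\lambda\to0$, and $n\lambda^{2/r}\to\infty$, then*

$$
(V^*+\lambda J^*)(\hat g-g_0)=O_p(\delta_n^2),\qquad \delta_n^2=n^{-1}\lambda^{-1/r}+\lambda^l .
$$

*The upper bound $c_3$ is not needed.*

**Remark 2** The expansions may be evaluated and integrated term by term, as they are in the original proof. Indeed, $J^*$ is equivalent to the squared RKHS norm on the complement of its finite-dimensional null space, and $V^*$ is positive definite on that null space. Thus $V^*+J^*$ is equivalent to the squared RKHS norm, and the expansions converge pointwise. Their partial sums are bounded by a multiple of $K^{1/2}$, where $K=\sum_v\zeta_v^2/(1+\gamma_v)$. Condition 2 gives $E\bar K<\infty$, so dominated convergence applies to $\bar h(X_i)$, almost surely for all $h$ at once.

Rates for the separate parts of (1) require that those parts not cancel.

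**Condition 6** *For some $c_5<\infty$ and all $g\in\mathcal M$, $\ \varsigma^2+V^*(g^{(1)})+V^*(g^{(2)})\le c_5V^*(g)$.*

Dong and Wang (2022) use such a bound implicitly in their display (61), where Theorem 1 is applied to each part separately. With it, their remaining two results follow. Put $V(g)=V^*(g^{(1)})+V^*(g^{(2)})^{1/2}$ and $J=J_1+J_2$.

**Theorem 2** *If Condition 6 is added to the hypotheses of Theorem 1, then $(V+\lambda J)(\hat g-g_0)=O_p(\delta_n)$.*

**Corollary 1** *Assume the hypotheses of Theorem 1. Suppose that $\rho$ and the density of $X_{\setminus\{\alpha\}}$ are bounded away from zero and infinity and that, as in the original proof, the ANOVA components are orthogonal in $L_2$. Then Condition 6 holds, and $\|\hat\eta_{\alpha k}-\eta_{0\alpha k}\|_2=O_p(\delta_n)$ for every $k\ne\alpha$.*

We turn to the variants. Above, $O_p$ has its usual meaning, which is what the expectation bounds in the original proof deliver. Dong and Wang (2022) define the symbol more strictly, and the theorem holds in that sense too.

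**Proposition 1** *Under the hypotheses of Theorem 1, there is a fixed $C$ such that $P\{(V^*+\lambda J^*)(\hat g-g_0)>C\delta_n^2\}\to0$.*

The next result allows the fitted weights of Remark 1. Dong and Wang (2022) impose an upper bound on these weights in their problem (16).

**Proposition 2** *Let $\hat g$ minimize (3) with a penalty $\hat J$ whose weights depend on the data and lie in a fixed interval $[0,M]$. Assume Conditions 1–5, where Conditions 1, 2, and 5 refer to one fixed choice of positive weights. Suppose that $g_0$ lies in the fitted model space and that $R$, computed in the eigensystem of $\hat J$, is $O_p(1)$. Then the conclusion of Theorem 1 holds with $\hat J$ in place of $J^*$.*

**Proposition 3** *Suppose that $g_0\in\mathcal G$ and that the hypotheses of Theorem 1 are imposed on $\mathcal G$ and $\hat g^\circ$ instead of $\mathcal M$ and $\hat g$. Under Condition 6, the conclusion holds for $\hat g^\circ$. The same is true of Proposition 2.*

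Proposition 3 is false if Condition 6 is simply omitted; see Remark 3 in Appendix B. Without a condition of this kind, Theorem 1 must therefore be read with the fitted constant included.

Finally, the direct argument can dispense with any assumed bound on the estimate.

**Proposition 4** *If $\sup_v\|\zeta_v\|_\infty<\infty$, then Theorem 1 holds without Condition 4, and $\|\hat g-g_0\|_\infty=o_p(1)$.*

## 4. Conclusion

The convergence rate follows from the score equation in a single direction, that of the estimation error. Monotonicity of the exponential bounds one side of this equation from below, and the Cauchy–Schwarz inequality does the rest. The bounds hold for all functions at once, so they also apply when the penalty weights are fitted. Like the original theorem, these results concern estimation error and do not establish consistency of edge selection.

## Appendix A. Proof of the Main Theorem

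**Proof of Theorem 1:** Put $b_v=(1+\lambda\gamma_v)^{-1}$ and $\|h\|_\lambda^2=(V^*+\lambda J^*)(h)=\sum_vh_v^2/b_v$. By Condition 2,

$$
N:=\sum_vb_v\le O(1)+\int_0^\infty\frac{dt}{1+\lambda\varphi t^r}=O(\lambda^{-1/r}).
$$

By (2), both $\kappa_v=\mathbb E_n(\omega\zeta_v-\bar\zeta_v)$ and $\Delta_{uv}=\mathbb E_n(\omega\zeta_u\zeta_v)-V^*(\zeta_u,\zeta_v)$ are centered sample means. Subtracting a mean or a conditional mean cannot increase a second moment, so $E\kappa_v^2\le E(\omega^2\zeta_v^2)/n\le c_1/n$ and $E\Delta_{uv}^2\le c_4/n$. Hence $S^2=\sum_vb_v\kappa_v^2$ and $D^2=\sum_{u,v}b_ub_v\Delta_{uv}^2$ satisfy

$$
ES^2\le c_1N/n,\qquad ED^2\le c_4N^2/n\to0. \tag{4}
$$

For every $h\in\mathcal M$, the Cauchy–Schwarz inequality gives

$$
|\mathbb E_n(\omega h-\bar h)|=\Big|\sum_v\kappa_vh_v\Big|\le S\|h\|_\lambda, \tag{5}
$$

$$
|\mathbb E_n(\omega h^2)-V^*(h)|=\Big|\sum_{u,v}\Delta_{uv}h_uh_v\Big|\le D\|h\|_\lambda^2, \tag{6}
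$$

$$
\lambda|J^*(g_0,h)|=\Big|\sum_v\lambda\gamma_va_{v,0}h_v\Big|\le R\lambda^{l/2}\|h\|_\lambda. \tag{7}
$$

In (7) we used $t^2/(1+t)\le\min(t,t^2)\le t^l$ at $t=\lambda\gamma_v$.

Now take $h=\hat g-g_0$. The derivative of (3) at $\hat g$ in the direction $h$ vanishes. Since $e^{-\hat g}=\omega e^{-h}$, this says that

$$
\mathbb E_n\{\omega h(1-e^{-h})\}+\lambda J^*(h)=\mathbb E_n(\omega h-\bar h)-\lambda J^*(g_0,h). \tag{8}
$$

On the event in Condition 4, $h(1-e^{-h})=h^2\int_0^1e^{-sh}\,ds\ge c_2h^2$ at the sample points. By (6), the left side of (8) is therefore at least $c_2(1-D)\|h\|_\lambda^2$. Bounding the right side by (5) and (7), we obtain

$$
c_2(1-D)\,\|\hat g-g_0\|_\lambda\le S+R\lambda^{l/2}. \tag{9}
$$

By (4) and Markov's inequality, $D=o_p(1)$ and $S^2=O_p(n^{-1}\lambda^{-1/r})$. The theorem follows. □

## Appendix B. Proofs of the Consequences and Variants

Throughout this appendix, $h=\hat g-g_0$.

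**Proof of Theorem 2:** The Cauchy–Schwarz inequality gives $J_2(h)^2\le J^*(h)\sum_k\theta_{\alpha k}$. Together with Condition 6, this yields $(V+\lambda J)(h)\le C(\|h\|_\lambda^2+\|h\|_\lambda)$ for $\lambda\le1$. Apply Theorem 1 and note that $\delta_n\to0$. □

**Proof of Corollary 1:** The density bounds make $V^*$ equivalent to the squared $L_2$ norm. Orthogonality then gives both Condition 6 and $\|\hat\eta_{\alpha k}-\eta_{0\alpha k}\|_2^2\le CV^*(h)$. □

**Proof of Proposition 1:** By (4) and (9), it suffices to show that $\operatorname{Var}(nS^2)=o(\lambda^{-2/r})$. Chebyshev's inequality then gives $nS^2\le c_1N+\lambda^{-1/r}$ with probability tending to one.

Put $z_v=\omega\zeta_v-\bar\zeta_v$ and $\xi_i=(b_v^{1/2}z_v(X_i))_v\in\ell_2$. By Jensen's inequality, $Ez_v^4\le16E(\omega\zeta_v)^4\le16c_1^2c_4$, so $E\|\xi_1\|^4\le16c_1^2c_4N^2$. The matrix $\sigma_{uv}=E(z_uz_v)$ has operator norm at most $c_1$, because $E(\omega g-\bar g)^2\le c_1V^*(g)$ for every $g$. Hence

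$$
E\langle\xi_1,\xi_2\rangle^2=\sum_{u,v}b_ub_v\sigma_{uv}^2\le c_1^2N .
$$

The terms of $nS^2=n^{-1}\sum_i\|\xi_i\|^2+2n^{-1}\sum_{i<j}\langle\xi_i,\xi_j\rangle$ are uncorrelated, since the $\xi_i$ are independent and centered. Therefore $\operatorname{Var}(nS^2)\le16c_1^2c_4N^2/n+2c_1^2N=o(\lambda^{-2/r})$. □

**Proof of Proposition 2:** The bound on the weights gives $\hat J\ge cJ^*$ for a fixed $c\in(0,1]$. Since (5) and (6) hold for all functions simultaneously, they remain true for the norm $(V^*+\lambda\hat J)^{1/2}$, with $S/\sqrt c$ and $D/c$ in place of $S$ and $D$. Relations (7) and (8) involve no probability and hold for $\hat J$ on each sample. Thus (9) follows in the new norm. □

**Proof of Proposition 3:** Adjoin $\zeta_0=1$ and $\gamma_0=0$ to the eigensystem of $\mathcal G$. Then (4) persists, with $N+1$ for $N$ and $\max(c_1,c_4)$ for $c_4$. For a function $\varsigma+g^\circ$ with $g^\circ\in\mathcal G$, the calculations (5)–(7) give bounds in the norm $(\varsigma^2+\|g^\circ\|_\lambda^2)^{1/2}$. By Condition 6, this norm is equivalent to $\|\varsigma+g^\circ\|_\lambda$, uniformly in $\lambda$. So (5)–(7) hold on $\mathcal M$ up to constant factors.

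On the event in Condition 4 for $\hat g^\circ$, we have $e^{\hat\varsigma}=\mathbb E_ne^{-\hat g^\circ}\le c_1c_3$. Hence $e^{-h}\ge c_2/(c_1c_3)$ at the sample points, and (9) holds with different constants. The norm equivalence transfers the rate from $\hat g$ to $\hat g^\circ$. For fitted weights, also make the replacements in the preceding proof. □

**Proof of Proposition 4:** Let $Z=\sup_v\|\zeta_v\|_\infty$ and $T=S+R\lambda^{l/2}$. The Cauchy–Schwarz inequality gives $\|h\|_\infty\le Z\sqrt N\|h\|_\lambda$. We use the inequality $t(1-e^{-t})\ge t^2/(1+|t|)$, in the manner of the self-concordance arguments of Bach (2010) and Marteau-Ferey et al. (2019). It shows that (9) holds with $(1+\|h\|_\infty)^{-1}$ in place of $c_2$. Rearranging,

$$
(1-D-Z\sqrt N\,T)\,\|h\|_\lambda\le T .
$$

Since $NT^2=O_p(n^{-1}\lambda^{-2/r}+\lambda^{l-1/r})=o_p(1)$, both claims follow. □

**Remark 3** The following example shows that Proposition 3 fails without Condition 6. Take one variable on $[0,1]$, with $\rho=1$, $\mathcal M=W_2^1[0,1]$, $J^*(g)=\int(g')^2$, and $\mathcal G=\{g:g(0)=0\}$. The eigenfunctions are cosines on $\mathcal M$ and $\sqrt2\sin\{(v-\tfrac12)\pi x\}$ on $\mathcal G$. Both systems are uniformly bounded and have $r=2$.

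Choose a smooth $g_0$ with $\int e^{g_0}=1$, $g_0(0)=g_0'(1)=0$, and $g_0'(0)\ne0$, and let $\lambda=n^{-1/3}$. On $\mathcal G$, integration by parts gives $\gamma_va_{v,0}=-\int g_0''\zeta_v$, so $l=2$ is allowed. Proposition 4, applied on $\mathcal M$ with $l=1$, gives $\|h\|_\infty=o_p(1)$. Since $\hat g^\circ-g_0=h-h(0)$, Condition 4 holds for $\hat g^\circ$. The auxiliary estimate in the original Condition 4 is also uniformly consistent, because its coefficient errors are $b_v(\kappa_v-\lambda\gamma_va_{v,0})$.

Suppose the rate held, so that $\|\hat g^\circ-g_0\|_\lambda=O_p(\lambda)$. By (6), $e^{\hat\varsigma}=\mathbb E_n(\omega e^{g_0-\hat g^\circ})=1+O_p(\lambda)$, and so $\|h\|_\lambda=O_p(\lambda)$. Differentiate (3) at $\hat g$ in the direction $u=e^{-x/\sqrt\lambda}$, for which $\|u\|_\lambda\le\lambda^{1/4}$. By (5), (6), and the Cauchy–Schwarz inequality,

$$
\lambda J^*(g_0,u)=\mathbb E_n(\omega u-\bar u)-\mathbb E_n\{\omega u(1-e^{-h})\}-\lambda J^*(h,u)=O_p(\lambda^{5/4}).
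$$

This contradicts $J^*(g_0,u)\to-g_0'(0)\ne0$.
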